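\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title[Haar measure of approximate representations]{The Haar measure of the approximate unitary representations\\ of groups with quadratic small cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

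\begin{document}

\begin{abstract}
Let $\Gamma=\la a_1,\dots,a_r\mid w_1,\dots,w_s\ra$ satisfy a small cancellation condition that bounds the sum of the squared lengths of the pieces. Among the $r$-tuples in $\cU(N)$ on which the words that are non-trivial in $\Gamma$ have small normalized trace, we determine all large deviations, at speed $N^2$, of the spectra of the relators. The rate is exactly the quadratic form in R\u{a}dulescu's central limit theorem for traces of words. In particular, if no relator is a proper power, the tuples that in addition satisfy $\re\tr w_j>1-\eps$ have Haar measure $(2\eps/\sqrt e\,)^{sN^2/2}$ to leading exponential order, for every $\eps\le 1/2$, and $\Gamma$ has microstates free entropy dimension $r-s$. For long random relators this volume formula holds when $s\le r-2$ and fails, for some small $\eps$, when $s\ge r$.

With no constraint on the other words, we show that the Gaussian formula for $\int|\Tr w_1|^{2\alpha_1}\cdots|\Tr w_s|^{2\alpha_s}$ holds up to a factor $e^{o(N^2)}$ when the $\alpha_j$ are small multiples of $N^2$, for these presentations and for all diagrammatically reducible ones.
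\end{abstract}

\maketitle

\section{Introduction}

For a finitely presented group, Connes's embedding property (hyperlinearity) is a statement about traces of words. Let $F$ be the free group on $a_1,\dots,a_r$, let $R$ be the normal closure of non-trivial cyclically reduced words $w_1,\dots,w_s$, and put $\Gamma=F/R$. We write $w_j=v_j^{m_j}$, where $v_j$ is not a proper power, and we always assume that $v_i$ is not conjugate to $v_j^{\pm1}$ for $i\ne j$. Let $\tr=\frac1N\Tr$. Then $\Gamma$ is hyperlinear exactly when, for every finite set $S\subset F\setminus R$ and all $\delta,\eps>0$, the system
\begin{equation}\label{system}
|\tr g(U)|<\delta\quad(g\in S),\qquad \re\tr w_j(U)>1-\eps\quad(1\le j\le s)
\end{equation}
has a solution $U\in\cU(N)^r$ for some $N$.

R\u{a}dulescu \cite{Ra} proposed to approach such systems by finding the joint distribution of the traces under the Haar measure $\PP$; see also \cite{PR}. He proved, as did Mingo, \'Sniady and Speicher \cite{MSS}, that the variables $\Tr w_j(U)^q$, $q\geq1$, converge to independent complex Gaussians of variance $qm_j$. That theorem describes normalized traces of size $1/N$. The system \eqref{system} requires normalized traces close to $1$, and its solution set $\Omega_N(S,\delta,\eps)$ has measure exponentially small in $N^2$. The quantity to be determined is therefore
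\[
\mathrm{vol}^+(\eps)=\inf_{S,\delta}\ \limsup_{N\to\infty}\frac1{N^2}\log\PP\big(\Omega_N(S,\delta,\eps)\big),
\]
together with its analogue $\mathrm{vol}^-(\eps)$ defined by $\liminf$.

We compute it under the following hypothesis. A \emph{line} is the axis, in the Cayley tree of $F$, of a conjugate of some $w_j$. Let $\ell_j$ be the axis of $w_j$, and let $L_j$ be the length of $w_j$. Let $p$ be the least positive integer such that distinct lines share at most $p$ edges. Put
\[
\lambda=\frac p{\min_jL_j},\qquad Q_j=\sum_\ell|\ell\cap\ell_j|^2 ,
\]
where $|\cdot|$ counts edges and $\ell$ runs over representatives of the $\la w_j\ra$-orbits of lines different from $\ell_j$. The \emph{quadratic small cancellation condition} is
\begin{equation}\tag{Q}
\sqrt{Q_j}<(1-20\lambda)L_j\qquad(1\le j\le s).
\end{equation}
Under (Q) we prove that
\begin{equation}\label{volume}
\mathrm{vol}^+(\eps)=\mathrm{vol}^-(\eps)=\Big(\sum_{j=1}^s\frac1{m_j}\Big)\Big(\frac12\log(2\eps)-\frac14\Big),\qquad 0<\eps\le\frac12 .
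\end{equation}
This is a special case of Theorem \ref{main}. It says that, under (Q) and the first group of inequalities in \eqref{system}, the Gaussian weight $\exp\big(-\sum_{j,q}|\Tr w_j^q|^2/qm_j\big)$ gives the correct exponential order for every configuration of the spectra of the relators.

When all $m_j=1$, it follows that $\Gamma$ has microstates free entropy dimension $r-s=1+\beta_1^{(2)}(\Gamma)$ (Theorem \ref{dimension}). For long random relators, (Q) holds if $s\le r-2$, while \eqref{volume} is false if $s\ge r$ (Theorem \ref{random}).

Unitary matrix integrals with small potentials are well understood \cite{CGM,GN}, as is lattice gauge theory at strong coupling \cite{Ch}. Reaching \eqref{system} requires arbitrarily large non-convex potentials. In that regime there are general large deviation bounds \cite{BCG}, and small ball estimates for arbitrary words with non-sharp exponents \cite{AGL}. The more precise results that we know concern one matrix \cite{GW,HP}, surface groups \cite{DL,Mag}, and products of words in disjoint letters \cite{Mix}, where eigenvalue densities or character formulas are available. No such formulas are used here.

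We also point out the limits of the result. Groups satisfying (Q) are already known to be residually finite \cite{Wi,Ag}, and all one-relator groups are sofic \cite{Son}. Thus the new information is the measure of the solution set of \eqref{system}, although our proof also shows, independently of those theorems, that the set is non-empty. We do not settle the random case $s=r-1$. We remove the constraint on the words in $S$ only for deviations below a fixed size (Theorem \ref{moments}).

\section{Equations for the maximizers of $\chi(\tau)+\tau(V)$}

The argument of this section is Voiculescu's change of variables for free entropy \cite{V2}, in the ultrafilter form used by Jekel, Li and Shlyakhtenko \cite{JLS}. We need to know that it remains valid when the trace is required to vanish outside a normal subgroup. That requirement plays the role of the vanishing of open loops in Eguchi--Kawai reduction \cite{EK}.

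Let $\cK$ be the compact space of tracial states on the full $C^*$-algebra $C^*(F)$. For a normal subgroup $H$ of $F$, let $\cK_H$ be the closed set of traces that vanish on $F\setminus H$. A tuple $U\in\cU(N)^r$ defines the trace $\tau_U(g)=\tr g(U)$. Fix a free ultrafilter $\omega$ on $\mathbb N$ and put
\[
\chi(\tau)=\inf_{O}\ \lim_{N\to\omega}\frac1{N^2}\log\PP(\tau_U\in O)\in[-\infty,0],
\]
where $O$ runs over the open neighborhoods of $\tau$. The function $\chi$ is upper semicontinuous. By asymptotic freeness \cite{V1} it vanishes at the regular trace of $F$, which lies in every $\cK_H$. The definition and compactness give, for Borel sets $A\subset\cK$,
\begin{equation}\label{ldp}
\sup_{A^\circ}\chi\le\lim_{N\to\omega}\frac1{N^2}\log\PP(\tau_U\in A)\le\max_{\overline A}\chi .
\end{equation}

A \emph{chain} is a finite real combination of oriented edges of the Cayley tree, where reversing an edge changes its sign. We write $[k,k']$ for the geodesic from $k$ to $k'$, and we take the edges $[k,ka_i]$ to be orthonormal. The group $F$ acts on chains from the left.

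A line $\ell$ is the axis of a unique element $w_\ell=gw_jg^{-1}$, and $j$ is determined by $\ell$. We orient $\ell$ in the direction in which $w_\ell$ translates, so that $\la\ell,c\ra$ is defined for every chain $c$. Objects indexed by $j$ will also be indexed by $\ell$; for example $L_\ell=L_j$.

Let $V_1,\dots,V_s$ be Laurent polynomials that are real on the unit circle. Put
\[
V=\sum_jV_j(w_j),\qquad \beta_j(z)=m_jzV_j'(z),\qquad \xi_c=\sum_\ell\la\ell,c\ra\,\beta_\ell(w_\ell).
\]
The $\beta_j$ are purely imaginary on the circle, so $\xi_c$ is a skew-adjoint element of $\C[R]$.

\begin{prop}\label{loop}
Let $H\supset R$ be normal, and let $\tau$ maximize $\chi(\tau)+\tau(V)$ on $\cK_H$. Then for every $g\in F$ and every edge $e=[k,ka_i]$,
\begin{equation}\label{sd}
-\tau(g\xi_e)=\sum_{x\in H}\la[k,gk],xe\ra\,\tau(x)\,\tau(x^{-1}g).
\end{equation}
\end{prop}

\begin{proof}
If $g\notin H$, both sides vanish. Since $\xi_{ke}=k\xi_ek^{-1}$, conjugation by $k$ reduces the statement to $e=[1,a_i]$. Denote the right side, with the sum taken over all $x\in F$, by $J_g(\tau)$, and extend it linearly in $g$.

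When $U_i$ is replaced by $\exp(tX)U_i$, the derivative of $g(U)$ at $t=0$ is
\begin{equation}\label{fox}
\sum_{x\in F}\la[1,g],xe\ra\;x(U)\,X\,(x^{-1}g)(U).
\end{equation}
The stabilizer of $\ell_j$ is $\la v_j\ra$. Hence each translate of $\ell_j$ through $e$ equals $x^{-1}\ell_j$ for exactly $m_j$ elements $x$ with $xe\subset[1,w_j]$. It follows that the derivative of $\tr V(U)$ is $\tr(X\xi_e(U))$. The same computation holds for any trace.

Let $P\in\C[H]$ be skew-adjoint. Consider the differential equation $\dot u_i=P(u)u_i$, with the other coordinates constant and with inverses in $P$ read as adjoints. It preserves unitarity, so it has a global flow on the unitary $r$-tuples of any unital $C^*$-algebra. Starting at the generators of $C^*(F)$, we obtain a one-parameter group of automorphisms $\phi_t$.

Since $H$ is normal, the vector field maps the closed subspace $\prod_iC^*(H)a_i$ into itself. Thus $\phi_t(g)\in C^*(H)g$ for all $g$, and $\tau\mapsto\tau\circ\phi_t$ is a homeomorphism of $\cK$ preserving $\cK_H$.

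On $\cU(N)^r$ the flow carries $\tau_U$ to $\tau_U\circ\phi_t$. The map $X\mapsto AXB$ on $M_N(\C)$ has trace $\Tr A\Tr B$. So by \eqref{fox} the divergence of the vector field with respect to Haar measure is $N^2J_P(\tau_U)$. Changing variables in the definition of $\chi$ gives
\[
\chi(\tau\circ\phi_t)=\chi(\tau)+\int_0^tJ_P(\tau\circ\phi_{t'})\,dt'.
\]
At a maximizer $\chi(\tau)$ is finite, and differentiation at $t=0$ gives $J_P(\tau)+\tau(P\xi_e)=0$. The skew-adjoint elements span $\C[H]$, which proves \eqref{sd}.
\end{proof}

\section{A combinatorial construction in the Cayley tree}

In this section we use (Q) to construct chains that pair to $1$ with a given line, while their pairings with all other lines are small in $\ell^2$. Branching constructions of a similar kind were used for $\ell^p$-cohomology by Bourdon and Kleiner \cite{BK} and by Mackay \cite{Mac}.

Condition (Q) forces $\lambda<1/20$, and the presentation is $C'(\lambda')$ for every $\lambda'>\lambda$. Greendlinger's lemma \cite[Theorem V.4.4]{LS} therefore gives the following statement.
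\begin{equation}\label{green}
\parbox{0.85\textwidth}{If $x\in R\setminus\{1\}$ and $k\in F$, then $[k,xk]$ shares at least $(1-3\lambda)L_\ell$ edges with some line $\ell$.}
\end{equation}

\begin{defn}
A subtree $T$ of the Cayley tree is \emph{thin} if $|\ell\cap T|<(1-4\lambda)L_\ell$ for every line $\ell$.
\end{defn}

\begin{lem}\label{thin}
Assume \textup{(Q)}. Let $T$ be thin, let $k$ be a vertex of $T$, and let $x\in R$.
\begin{enumerate}
\item[(a)] If $xk\in T$, then $x=1$.
\item[(b)] If a line $\ell$ meets $T$ and $xk\in\ell$, then $x\in\la w_\ell\ra$.
\end{enumerate}
In particular, if a line meeting $T$ contains an $R$-translate of an edge of $T$, then it contains that edge.
\end{lem}

\begin{proof}
Part (a) is immediate from \eqref{green}.

For (b), let $o$ be the vertex of $\ell$ nearest to $k$. Then $[k,o]\subset T$. After multiplying $x$ on the left by a power of $w_\ell$, we may assume that $|[o,xk]|\le L_\ell/2$. The path $[k,xk]$ then shares at most $L_\ell/2$ edges with $\ell$. With any other line $\ell'$ it shares at most $|\ell'\cap T|+p<(1-3\lambda)L_{\ell'}$ edges. By \eqref{green}, $x=1$.
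\end{proof}

\begin{prop}\label{chains}
Assume \textup{(Q)} and fix $j$. Let $A_{\ell_j}$ be the segment of $\ell_j$ formed by the first $4p$ edges after the vertex $1$. Let $e^-,e^0,e^+$ be its edges number $p,2p,3p$, oriented along $\ell_j$. There are a thin tree $T\supset A_{\ell_j}$, constants $C$ and $0<\rho<1$, and chains $c_n^\pm$ $(n\ge1)$ supported in $T$, such that:
\begin{enumerate}
\item[(i)] no line through $e^0$ contains an edge of the support of $c_n^\pm-e^\pm$;
\item[(ii)] $\la\ell_j,c_n^\pm\ra=1$ and $\sum_{\ell\ne\ell_j}\la\ell,c_n^\pm\ra^2\le C\rho^n$;
\item[(iii)] $\la c_n^\pm,c_n^\pm\ra\le C$, and $c_n^\pm$ is supported within distance $Cn$ of the vertex $1$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $b_i=\lceil(1-20\lambda)L_i\rceil$. Then $b_i\le(1-19\lambda)L_i$, and by (Q) we can choose $\rho<1$ with $Q_i\le\rho b_i^2$ for all $i$.

We define a family of lines with root $\ell_j$. The children of the root are the other lines through $e^-$ or $e^+$. None of them contains two of the edges $e^-,e^0,e^+$.

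Let $\ell$ be a member of the family with parent $\ell^*$. Number the edges of $\ell$ that follow the segment $\ell\cap\ell^*$ by $1,2,\dots$. Define:
\begin{itemize}
\item the arc $A_\ell$, formed by the edges $1,\dots,3p+b_\ell$;
\item the chain $I_\ell$, the sum of the edges $2p+1,\dots,2p+b_\ell$;
\item the half-tree $C_\ell$, consisting of the points whose geodesic from $\ell^*$ begins with the edges $1,\dots,p+1$.
\end{itemize}
The children of $\ell$ are the lines other than $\ell$ that contain an edge of $I_\ell$.

A child $\ell'$ shares at most $p$ edges with $\ell$. Hence $\ell'$ and $C_{\ell'}$ lie in $C_\ell$, and $A_{\ell'}$ begins at a vertex of $A_\ell$ at distance more than $p$ from the start of $A_\ell$. The half-trees of two siblings are disjoint, since otherwise the siblings would share $p+1$ edges. Consequently no line occurs twice in the family, and the $I_\ell$ have no edges in common.

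Let $T$ be the union of the arcs $A_\ell$, including $A_{\ell_j}$. It is a subtree. A geodesic in $T$ starting at $1$ follows $A_{\ell_j}$ and then initial segments of successive arcs. All these segments, except possibly the first and the last, have more than $p$ edges. So a subsegment that shares at most $p$ edges with each arc has length at most $2p$.

Every segment of $T$ is the union of two segments directed away from $1$. Thus a segment of $T$ sharing at most $p$ edges with each arc has length at most $4p$. This bounds $|\ell\cap T|$ by $4p$ for lines outside the family, by $12p$ for the root, and by $b_\ell+11p\le(1-8\lambda)L_\ell$ for the other members. Therefore $T$ is thin.

Fix a sign, and let $e$ be the corresponding edge $e^\pm$. For a child $\ell$ of the root put $\sigma_\ell=-\la\ell,e\ra$. For a child $\ell'$ of any other member $\ell$ put $\sigma_{\ell'}=-\sigma_\ell\la\ell',I_\ell\ra/b_\ell$. Define
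\[
c_n^\pm=e+\sum_{\ell\text{ in generations }1,\dots,n}\frac{\sigma_\ell}{b_\ell}\,I_\ell .
\]
By construction $\la\ell,c_n^\pm\ra$ equals $1$ for the root, $-\sigma_\ell$ in generation $n+1$, and $0$ for every other line.

The translates of $I_\ell$ under $\la w_\ell\ra$ have no edges in common. So for a line $\ell'\ne\ell$ we have $\sum_a|w_\ell^a\ell'\cap I_\ell|\le|\ell'\cap\ell|$. Summing squares over orbits gives
\[
\sum_{\ell'\text{ child of }\ell}\sigma_{\ell'}^2\le\frac{Q_\ell}{b_\ell^2}\,\sigma_\ell^2\le\rho\,\sigma_\ell^2 .
\]
This proves (ii) and (iii). An edge of $I_\ell$ lies only on $\ell$ and its children, and no member of the family other than the root contains $e^0$. This proves (i).
\end{proof}

\section{Computation of $\tau(w_j^q)$}

Equation \eqref{sd} couples each relator to all the conjugates of relators whose axes share an edge with its own. We now show that under (Q) this coupling disappears. The key estimate, \eqref{bog} below, is of the type of the Bogoliubov inequality used by Mermin and Wagner \cite{MW}. It requires no smallness of $V$.

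For a probability measure $\mu$ on the unit circle we write $\hat\mu(q)=\int z^q\,d\mu$.

\begin{prop}\label{decouple}
Assume \textup{(Q)}, and let $\tau\in\cK_R$ satisfy \eqref{sd} with $H=R$. Let $\mu$ be the spectral measure of $w_j$ with respect to $\tau$. Then for all $q\ge0$,
\begin{equation}\label{one}
\sum_{a=0}^{q-1}\hat\mu(a)\hat\mu(q-a)+\int z^q\Big(\beta_j(z)-\int\beta_j\,d\mu\Big)d\mu(z)=0 .
\end{equation}
\end{prop}

\begin{proof}
Take $T$, $e^0$, $e^\pm$ and $c_n^\pm$ from Proposition \ref{chains}.

\emph{Step 1: change of base point.} Let $g\in R$, let $o$ be a vertex of $T$, and let $e=[k,ka_i]\subset T$. We have $[k,gk]=[k,o]+[o,go]-g[k,o]$. By Lemma \ref{thin}(a), the first term contributes to \eqref{sd} only through $x=1$, and the last only through $x=g$. These two contributions cancel. Hence, for every chain $c$ supported in $T$,
\begin{equation}\label{based}
-\tau(g\xi_c)=\sum_{x\in R}\la[o,go],xc\ra\,\tau(x)\,\tau(x^{-1}g).
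\end{equation}

\emph{Step 2: a bound for $\xi_c$.} Let $\ell$ be a line meeting $T$, and let $q\ge0$. We claim that
\begin{equation}\label{single}
-\tau(w_\ell^q\xi_c)=\la\ell,c\ra\sum_{a=0}^{q-1}\tau(w_\ell^a)\,\tau(w_\ell^{q-a}).
\end{equation}
It suffices to treat a single edge $c=e$. Apply \eqref{based} with $o\in\ell\cap T$, so that $[o,w_\ell^qo]\subset\ell$. If $e\not\subset\ell$, all terms vanish by Lemma \ref{thin}. If $e\subset\ell$, orient $e$ along $\ell$ and let $o$ be its initial vertex. By Lemma \ref{thin}(b) the contributing elements are $x=w_\ell^a$ with $0\le a<q$. This proves \eqref{single}.

Taking adjoints, we get $|\tau(w_\ell^q\xi_c)|\le|q|\,|\la\ell,c\ra|$ for all $q\in\mathbb Z$. Therefore
\begin{equation}\label{bog}
\tau(\xi_c^*\xi_c)=-\sum_\ell\la\ell,c\ra\,\tau\big(\beta_\ell(w_\ell)\xi_c\big)\le C_V\sum_\ell\la\ell,c\ra^2 ,
\end{equation}
where $C_V$ depends only on the $\beta_j$.

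\emph{Step 3: neighboring relators are uncorrelated.} Put $c_n=c_n^+-c_n^-$. By Proposition \ref{chains}(ii) and \eqref{bog}, $\tau(\xi_{c_n}^*\xi_{c_n})\to0$.

Let $\ell\ne\ell_j$ be a line through $e^0$, let $y$ be a power of $w_\ell$, and let $g=w_j^qy$ with $q\ge1$. Take for $o$ an endpoint of $e^0$. Then
\[
[o,go]=[o,w_j^qo]+w_j^q[o,yo].
\]
The line $\ell$ contains $[o,yo]$ and contains no edge of the support of $c_n$. By Lemma \ref{thin}, the second summand contributes nothing to \eqref{based} for $c=c_n$.

The line $\ell_j$ contains only the edges $e^\pm$ of that support. The segment $[o,w_j^qo]$ contains $w_j^ae^+$ exactly for $0\le a\le q-1$, and $w_j^ae^-$ exactly for $1\le a\le q$. So the sum in \eqref{based} telescopes:
\[
-\tau(g\xi_{c_n})=\tau(w_j^qy)-\tau(w_j^q)\,\tau(y).
\]
The left side tends to $0$ by the Cauchy--Schwarz inequality. Hence $\tau(w_j^qy)=\tau(w_j^q)\tau(y)$.

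\emph{Step 4: conclusion.} Write $\xi_{e^0}=\beta_j(w_j)+Y$. By Step 3, $\tau(w_j^qY)=\hat\mu(q)\tau(Y)$. Formula \eqref{single} with $q=0$ gives $\tau(Y)=-\int\beta_j\,d\mu$. Now \eqref{single} for $\ell=\ell_j$ and $c=e^0$ is exactly \eqref{one}.
\end{proof}

For a general potential, \eqref{one} can have several solutions. We avoid this by a suitable choice of $V$. Call a probability measure on the circle \emph{regular} if its density is a strictly positive trigonometric polynomial. For a tuple $\nu=(\nu_1,\dots,\nu_s)$ of regular measures put
\[
V^\nu_j(z)=\frac1{m_j}\sum_{q\ge1}\frac{\overline{\hat\nu_j(q)}\,z^q+\hat\nu_j(q)\,z^{-q}}q,\qquad V^\nu=\sum_jV_j^\nu(w_j).
\]

\begin{lem}\label{unique}
If $V=V^\nu$, every probability measure $\mu$ satisfying \eqref{one} equals $\nu_j$.
\end{lem}

\begin{proof}
For $|\zeta|<1$ put $G(\zeta)=\frac12+\sum_{q\ge1}\hat\mu(q)\zeta^q$, and define the polynomial $G_0$ in the same way from $\nu_j$. Let $B=\beta_j-\int\beta_j\,d\mu$.

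For $q\ge1$, the first sum in \eqref{one} is the coefficient of $\zeta^q$ in $G^2$. Hence $G(\zeta)^2+B(1/\zeta)G(\zeta)$ is a Laurent polynomial, and so $G$ is bounded. On the unit circle, the function
\[
G^2-\overline G^2+B(\bar\zeta)(G+\overline G)=(G+\overline G)\big(G-\overline G+B(\bar\zeta)\big)
\]
is purely imaginary, and by \eqref{one} its Fourier coefficients of index $q\ge0$ vanish. It is therefore zero almost everywhere.

Put $\Phi=G-G_0-\frac12\int\beta_j\,d\mu$. On the circle $\beta_j(\bar\zeta)=\overline{G_0}-G_0$, so the last factor above is $\Phi-\overline\Phi$. By regularity there is $\gamma>0$ with $\re G_0\ge\gamma$ on the circle. Thus at almost every boundary point either $\im\Phi=0$ or $\re\Phi\le-\gamma$.

The function $\psi(u)=\max(\re u+\gamma,0)\,|\im u|$ is continuous, non-negative, and harmonic where it is positive. So it is subharmonic. Then $\psi\circ\Phi$ is bounded and subharmonic with boundary values $0$ almost everywhere, and hence it vanishes. Since $\re\Phi(0)=0$, it follows that $\im\Phi=0$ near the origin. So $\Phi$ is constant and $G=G_0$.
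\end{proof}

\section{The asymptotics for $\PP(\Omega_N(S,\delta,\eps))$}

For an $s$-tuple $\mu$ of probability measures on the circle put
\[
\cE(\mu)=\sum_{j=1}^s\sum_{q\ge1}\frac{|\hat\mu_j(q)|^2}{q\,m_j}=-\sum_{j=1}^s\frac1{m_j}\iint\log|z-z'|\,d\mu_j(z)\,d\mu_j(z').
\]
We give the tuples of measures the weak topology. Let $\mu(\tau)$ be the tuple of spectral measures of $w_1,\dots,w_s$ with respect to $\tau$. Thus $\mu(\tau_U)$ consists of the empirical eigenvalue distributions of the matrices $w_j(U)$. For a Borel set $A$ of tuples put
\[
P_N(S,\delta,A)=\PP\big(\mu(\tau_U)\in A\ \text{ and }\ |\tr g(U)|<\delta\text{ for all }g\in S\big).
\]

\begin{thm}\label{main}
Assume \textup{(Q)}. For every tuple $\mu$ and every free ultrafilter $\omega$,
\begin{equation}\label{entropy}
\sup\{\chi(\tau):\tau\in\cK_R,\ \mu(\tau)=\mu\}=-\cE(\mu).
\end{equation}
Consequently, for every Borel set $A$,
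\[
-\inf_{A^\circ}\cE\le\inf_{S,\delta}\liminf_{N\to\infty}\frac{\log P_N(S,\delta,A)}{N^2}\le\inf_{S,\delta}\limsup_{N\to\infty}\frac{\log P_N(S,\delta,A)}{N^2}\le-\inf_{\overline A}\cE ,
\]
where $S$ runs over the finite subsets of $F\setminus R$ and $\delta>0$.
\end{thm}

\begin{proof}
Let $\nu$ be a tuple of regular measures. For $0\le t\le1$ let $\nu^t$ be the tuple with entries $t\nu_j+(1-t)\mathrm{Leb}$. These are regular, and $V^{\nu^t}=tV^\nu$. Put
\[
\Pi(t)=\max_{\tau\in\cK_R}\big(\chi(\tau)+t\,\tau(V^\nu)\big),
\]
and let $\tau_t$ be a maximizer. By Propositions \ref{loop} and \ref{decouple} and Lemma \ref{unique}, $\mu(\tau_t)=\nu^t$. Hence $\tau_t(V^\nu)=2t\cE(\nu)$, and
\[
\Pi(t')\ge\Pi(t)+2t(t'-t)\cE(\nu)\qquad(0\le t,t'\le1).
\]
Since $\Pi(0)=0$, this forces $\Pi(t)=t^2\cE(\nu)$. We conclude that
\begin{equation}\label{pressure}
\chi(\tau_1)=-\cE(\nu),\qquad\text{and}\qquad\chi(\tau)\le\cE(\nu)-\tau(V^\nu)\quad\text{for all }\tau\in\cK_R .
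\end{equation}

Now let $\mu$ be arbitrary. Define $\nu^{(n)}$ by $\hat\nu_j^{(n)}(q)=\gamma_{n,q}\hat\mu_j(q)$ for $q\ge1$, where
\[
\gamma_{n,q}=(1-1/n)\max(1-q/n,0).
\]
These measures are regular, because the Fej\'er kernel is non-negative. They converge to $\mu$, and $\cE(\nu^{(n)})\le\cE(\mu)$. A limit point $\tau$ of the corresponding traces $\tau_1$ lies in $\cK_R$ and has $\mu(\tau)=\mu$. By upper semicontinuity, $\chi(\tau)\ge-\cE(\mu)$.

Conversely, if $\tau\in\cK_R$ and $\mu(\tau)=\mu$, then \eqref{pressure} gives
\[
\chi(\tau)\le-\sum_{j,q}(2\gamma_{n,q}-\gamma_{n,q}^2)\frac{|\hat\mu_j(q)|^2}{q\,m_j}.
\]
The right side tends to $-\cE(\mu)$ by monotone convergence. This proves \eqref{entropy}.

The lower bound for $P_N$ follows from \eqref{ldp} and \eqref{entropy}, since $\omega$ is arbitrary.

For the upper bound, let $b$ be a real number less than $\inf_{S,\delta}\limsup_NN^{-2}\log P_N(S,\delta,A)$. Take finite sets $S_n$ increasing to $F\setminus R$, and integers $N_1<N_2<\cdots$ with
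\[
P_{N_n}(S_n,1/n,A)\ge e^{bN_n^2}.
\]
Choose $\omega$ containing the set $\{N_n\}$. By \eqref{ldp}, for each $n$ there is a trace $\tau$ with $\chi(\tau)\ge b$, $\mu(\tau)\in\overline A$ and $|\tau|\le1/n$ on $S_n$. A limit point of these traces lies in $\cK_R$. So $b\le-\inf_{\overline A}\cE$ by \eqref{entropy}.
\end{proof}

\begin{cor}\label{cor}
Under \textup{(Q)}, formula \eqref{volume} holds.
\end{cor}

\begin{proof}
By the one-matrix computation of Gross and Witten (\cite{GW}; see \cite[Section 5.3]{HP}), the minimum of $\sum_{q\geq1}|\hat\mu(q)|^2/q$ over the probability measures with $\re\hat\mu(1)\ge1-\eps$ equals $\frac14-\frac12\log(2\eps)$ for $0<\eps\le\frac12$. This is continuous in $\eps$. So the two bounds in Theorem \ref{main} agree for $A=\{\mu:\re\hat\mu_j(1)>1-\eps\text{ for all }j\}$.
\end{proof}

\section{The asymptotics for $\int|\Tr w_1|^{2\alpha_1}\cdots|\Tr w_s|^{2\alpha_s}\,dU$ with $\alpha_j$ of order $N^2$}

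In this section we show that for deviations below a fixed size the constraint on the words outside $R$ is automatically satisfied. In this range we can also treat a second class of presentations.

Say that the presentation satisfies (DR) if, for every non-empty finite set of $2$-cells in the universal cover of its presentation complex, some edge occurs exactly once in their boundaries taken together. This forces $m_j=1$. It is Corson's characterization \cite{Co} of diagrammatic reducibility, and it holds, for instance, for every single relator that is not a proper power \cite{Ge}.

\begin{thm}\label{moments}
Assume \textup{(Q)} or \textup{(DR)}. There is $\kappa_0>0$, depending on the presentation, such that if $\alpha_j=\alpha_j(N)$ are integers with $\alpha_j/N^2\to\kappa_j\in(0,\kappa_0)$, then
\[
\int_{\cU(N)^r}\prod_{j=1}^s|\Tr w_j(U)|^{2\alpha_j}\,dU=e^{o(N^2)}\prod_{j=1}^s\alpha_j!\,m_j^{\alpha_j}.
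\]
\end{thm}

\begin{proof}
For $t\in\C^s$ with $|t|=\max_j|t_j|<1/2$ put
\[
V^t=\sum_j\frac{\bar t_jw_j+t_jw_j^{-1}}{m_j}.
\]
This is $V^\nu$ for the densities $1+\bar t_jz+t_j\bar z$.

We first recall the uniqueness argument of \cite{CGM}. Let $H\supset R$ be normal. Consider two functions on $H$, bounded by $1$ and equal to $1$ at the identity, that satisfy \eqref{sd} with $V=V^t$ for all $g\in H$ and all $e$. Let $\Delta_n$ be the supremum of the modulus of their difference over the elements of cyclically reduced length at most $n$.

Given $g\ne1$, choose $e$ on its axis. Exactly one of $x=1$ and $x=g$ contributes to \eqref{sd}, and the other terms correspond to distinct interior vertices $xk$ of $[k,gk]$. With $L=\max_jL_j$ we obtain
\[
\Delta_n\le2\sum_{a<n}\Delta_a+C|t|\,\Delta_{n+L}.
\]
So $\Sigma=\sum_n4^{-n}\Delta_n$ satisfies $\Sigma\le(\frac23+C4^L|t|)\Sigma$. For small $|t|$ the two functions are therefore equal.

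Let $\tau^t$ maximize $\chi(\tau)+\tau(V^t)$ on all of $\cK$. By Proposition \ref{loop}, both $\tau^t$ and any maximizer on $\cK_R$ satisfy \eqref{sd} with $H=F$. Hence for small $|t|$ they coincide, and $\tau^t\in\cK_R$. We claim that
\begin{equation}\label{mean}
\tau^t(w_j)=t_j .
\end{equation}
Under (Q) this follows from Proposition \ref{decouple} and Lemma \ref{unique}.

Assume (DR), and let $Z$ be a finite set of $2$-cells of the universal cover. Attach independent Haar unitaries to the edges of the Cayley graph of $\Gamma$. Let $W_f$ be their product around the cell $f$, and weight the measure by
\[
\prod_{f\in Z}\exp\big(N\Tr(\bar t_fW_f+t_fW_f^*)\big),
\]
where $t_f=t_j$ if $f$ is labelled by $w_j$.

By (DR), the cells of $Z$ can be ordered so that each has an edge occurring once in it and in no later cell. Replacing the variable of that edge by $W_f$ is a triangular substitution that preserves Haar measure. So, under the weighted measure, the $W_f$ and the remaining edge variables are independent and conjugation invariant. The spectral measure of $W_f$ converges to the density $1+\bar t_fz+t_f\bar z$ \cite{GW,HP}. By asymptotic freeness, the normalized trace of the product along any loop $g\in R$ converges in probability to a constant $\varphi_Z(g)$.

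Integrate by parts in the variable attached to the image of an edge $e$, using \eqref{fox}. This shows that $\varphi_Z$ satisfies \eqref{sd} with $H=R$, provided that all cells through that image belong to $Z$. Let $Z$ exhaust the cells and pass to a pointwise limit along a subsequence. The limit satisfies \eqref{sd} for all $e$ and takes the value $t_j$ at $w_j$. By uniqueness for $H=R$ it equals $\tau^t$ on $R$. This proves \eqref{mean}.

As in the proof of \eqref{pressure}, it follows that for small $|t|$
\[
\chi(\tau^t)=-\sum_j\frac{|t_j|^2}{m_j},\qquad\text{and}\qquad\chi(\tau)\le\sum_j\frac{|t_j|^2}{m_j}-\tau(V^t)\quad\text{for all }\tau\in\cK .
\]
Given $\tau$, choose $t_j$ with $|t_j|^2=m_j\kappa_j$ and with the same argument as $\tau(w_j)$. The inequality $\log u\le u-1$ then gives
\[
\chi(\tau)+\sum_j\kappa_j\log|\tau(w_j)|^2\le\sum_j\big(\kappa_j\log(m_j\kappa_j)-\kappa_j\big),
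\]
with equality at $\tau=\tau^t$. By \eqref{ldp} and Laplace's method, the right side is the limit of $N^{-2}\log\int\prod_j|\tr w_j|^{2\alpha_j}dU$ along every $\omega$. Stirling's formula completes the proof.
\end{proof}

\begin{rem}
The order $N^2$ cannot be increased, because $|\Tr w_j|\le N$.

For general words, the constraint on $S$ cannot be dropped at all scales. If $w$ lies in the $n$-th term of the lower central series of $F$, then $\|U_i-1\|\le\theta$ for all $i$ implies $\|w(U)-1\|\le C\theta^n$. Hence $\PP(\re\tr w>1-\eps)\ge(c\eps)^{rN^2/2n}$. If $w$ is not a proper power and $n>r$, this exceeds the value predicted by \eqref{volume} for small $\eps$.
\end{rem}

\section{Formula for the free entropy dimension}

Let $\mathcal N_\theta$ denote the covering number by balls of radius $\theta$ in the metric $\max_i\|U_i-U_i'\|_2$, where $\|X\|_2^2=\tr X^*X$. Put
\[
h(\theta)=\inf_{S,\delta,\eps}\limsup_{N\to\infty}\frac1{N^2}\log\mathcal N_\theta\big(\Omega_N(S,\delta,\eps)\big).
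\]
By Jung's characterization \cite{J1}, the microstates free entropy dimension of the generators of $\Gamma$ is
\[
\delta_0(\Gamma)=\limsup_{\theta\to0}\frac{h(\theta)}{\log(1/\theta)}.
\]
For infinite $\Gamma$ one has $\delta_0(\Gamma)\le1+\beta_1^{(2)}(\Gamma)$ \cite{CS}. Matching lower bounds have been obtained from amalgamated products over amenable subgroups \cite{BDJ} and from algebraic cocycles \cite{Sh}. We derive them from \eqref{volume}. Below, $c$ and $C$ denote positive constants that depend only on the presentation, and $L=\max_jL_j$.

\begin{lem}\label{packing}
For every presentation and $0<\theta\le1$,
\[
\mathrm{vol}^+(L^2\theta^2)\ge h(3\theta)+r\log(c\theta).
\]
\end{lem}

\begin{proof}
The exponential is a $1$-Lipschitz map from the operator norm ball of radius $\pi$ in $\mathfrak u(N)$ onto $\cU(N)$. So the set $\mathcal B=\{B\in\cU(N):\|B-1\|\le\theta\}$ has measure at least $(c\theta)^{N^2}$. Let $B_1,\dots,B_r$ be independent and uniform in $\mathcal B$.

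Suppose that $\tau_U\to1_R$ along a sequence of tuples with $N\to\infty$. The $B_i$ are conjugation invariant, so they are asymptotically free from each other and from $U$. In a free product of $L(\Gamma)$ with another algebra, a word has trace zero when its letters from $\Gamma$ have a non-trivial product. Hence $\tr g(B_1U_1,\dots,B_rU_r)\to0$ in probability for every $g\notin R$. Moreover $\|w_j(B_1U_1,\dots,B_rU_r)-1\|_2\le L\theta+o(1)$.

It follows that for all $S,\delta$ there are $S',\delta',\eps'$ with the following property. For large $N$ and every $U\in\Omega_N(S',\delta',\eps')$, at least half of $\prod_i\mathcal BU_i$ lies in $\Omega_N(S,\delta,L^2\theta^2)$. These sets are disjoint when $U$ runs over a maximal $3\theta$-separated family, and the lemma follows.
\end{proof}

\begin{thm}\label{dimension}
Assume \textup{(Q)}, and assume that no relator is a proper power. Then
\[
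h(\theta)=(r-s)\log(1/\theta)+O(1)\qquad(\theta\to0),
\]
and $\delta_0(\Gamma)=r-s=1+\beta_1^{(2)}(\Gamma)$.
\end{thm}

\begin{proof}
The upper bound for $h$ follows from Lemma \ref{packing} and Corollary \ref{cor}. For the lower bound we estimate how much of $\Omega_N$ one ball can contain.

Let $D:\mathfrak u(N)^r\to\mathfrak u(N)^s$ be the differential of $W=(w_1,\dots,w_s)$ at $U$, in right invariant frames. Let $c_{j,n}$ be the chain $c_n^+$ of Proposition \ref{chains} for the index $j$. Define $E:\mathfrak u(N)^s\to\mathfrak u(N)^r$ by
\[
(EY)_i=\sum_{j}\sum_{k\in F}\la c_{j,n},[k,ka_i]\ra\Ad(k(U)^{-1})Y_j .
\]
By \eqref{fox},
\[
(DEY)_{j'}=\sum_j\sum_{g\in F}\la c_{j,n},g[1,w_{j'}]\ra\Ad(g(U)^{-1})Y_j .
\]
For real coefficients $y_g$ we have
\begin{equation}\label{hs}
N^{-2}\Big\|\sum_gy_g\Ad(g(U)^{-1})\Big\|_{\rm HS}^2=\sum_{g,g'}y_gy_{g'}\,|\tau_U(g^{-1}g')|^2 .
\end{equation}

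Suppose first that $\tau_U$ is replaced by $1_R$ on the right of \eqref{hs}. The coefficients are then added over cosets of $R$ before being squared. For $E$ the result is $\sum_j\la c_{j,n},c_{j,n}\ra\le C$, by Lemma \ref{thin}(a). For $DE$, Lemma \ref{thin}(b) shows that the contributing elements of one coset lie in a single set $g\la w_{j'}\ra$, so their coefficients add up to $\la g\ell_{j'},c_{j,n}\ra$. By Proposition \ref{chains}(ii), the result for $DE-1$ is at most $C\rho^n$.

This computation also shows that the coboundary $\ell^2(\Gamma)^r\to\ell^2(\Gamma)^s$ has dense range. The group $\Gamma$ is infinite, since it is a torsion-free $C'(1/6)$ group and is non-trivial by \eqref{green}. The Euler characteristic formula therefore gives $1+\beta_1^{(2)}(\Gamma)=r-s$.

Now let $U\in\Omega=\Omega_N(S,\delta,\eps)$, where $\delta\le\eps$ and $S$ contains all the elements $g^{-1}g'\notin R$ that occur above. By Dehn's algorithm, each $g\in R$ is a product of at most $|g|$ conjugates of the $w_j^{\pm1}$. So $1-|\tau_U(g)|^2\le2|g|^2\eps$. By Proposition \ref{chains}(iii), replacing $\tau_U$ by $1_R$ changes our two expressions by at most $C^n\eps$. Take for $n$ a small multiple of $\log(1/\eps)$. Then for some $\gamma>0$ and all small $\eps$,
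\[
\|E\|_{\rm HS}^2\le CN^2,\qquad\|DE-1\|_{\rm HS}^2\le\eps^\gamma N^2 .
\]
Thus $DE$ has at least $q=\lfloor(s-4\eps^\gamma)N^2\rfloor$ singular values that are at least $1/2$. The inequality of arithmetic and geometric means gives $\|\Lambda^qE\|\le C^{N^2}$. Hence $\|\Lambda^qD\|\ge C^{-N^2}$ everywhere on $\Omega$.

Use the real and imaginary parts of the matrix entries as coordinates, and put $d=rN^2$. Apply the Cauchy--Binet formula first to $D$, and then to the kernel of the chosen rows. At each point of $\Omega$ we obtain $q$ coordinates of $W$ and $d-q$ coordinates of $U$ such that the resulting map $\Psi:\cU(N)^r\to\mathbb R^d$ has Jacobian at least $C^{-N^2}$.

There are at most $C^{N^2}$ such maps $\Psi$. The regular points in a fibre of $\Psi$ are non-degenerate solutions of $2d$ polynomial equations of degree at most $L$ in $2d$ real variables. By B\'ezout's theorem there are at most $C^{N^2}$ of them.

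If $X$ is a ball of radius $\theta\le1$, then $\Psi(\Omega\cap X)$ lies in the product of a $q$-dimensional ball of radius $\sqrt{2s\eps N}$ and a $(d-q)$-dimensional ball of radius $\theta\sqrt{rN}$. This product has volume at most $C^{N^2}N^{-d/2}\eps^{q/2}\theta^{d-q}$. The Riemannian volume of $\cU(N)$ is $(2\pi)^{N(N+1)/2}/\prod_{k<N}k!\ge N^{-N^2/2}$. The area formula now gives
\[
\PP(\Omega\cap X)\le C^{N^2}\eps^{q/2}\,\theta^{(r-s)N^2}.
\]
By Corollary \ref{cor}, $\PP(\Omega)\ge(c\eps)^{sN^2/2}$ for large $N$. Therefore
\[
\liminf_{N\to\infty}\frac1{N^2}\log\mathcal N_\theta(\Omega)\ge(r-s)\log\frac1\theta-2\eps^\gamma\log\frac1\eps-C .
\]
The parameters $(S,\delta,\eps)$ that we have allowed are cofinal, so $h(\theta)\ge(r-s)\log(1/\theta)-C$.
\end{proof}

\section{An example: random relators}

We finish by evaluating $Q_j$ for random words. The computation shows that (Q) reaches to within one relator of the range where \eqref{volume} is false.

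\begin{thm}\label{random}
Fix $r\ge2$ and $s\ge1$. Let $w_1,\dots,w_s$ be independent uniformly distributed cyclically reduced words of length $L$. The following hold with probability tending to $1$ as $L\to\infty$.
\begin{enumerate}
\item[(a)] If $s\le r-2$, then all $m_j=1$ and \textup{(Q)} holds. So Theorems \ref{main}, \ref{moments} and \ref{dimension} apply.
\item[(b)] If $s\ge r$, then $\mathrm{vol}^+(\eps)$ exceeds the right side of \eqref{volume} for arbitrarily small values of $\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $j$. Consider pairs consisting of a position in the cyclic word $w_j$ and a different position in one of the $2s$ cyclic words $w_i^{\pm1}$. Let $n_k$ be the number of pairs at which the same word of length $k$ begins.

Reveal the letters of independent random reduced words in order. Each letter takes any given value with conditional probability at most $1/(2r-1)$. For $k\le L$, a coincidence of length $k$ at a given pair is either impossible or determines at least $k/2$ letters from earlier ones. The words are cyclically reduced with probability bounded below. Hence
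\begin{equation}\label{tail}
\mathbb E\,n_k\le CL^2(2r-1)^{-k/2}.
\end{equation}
So, with probability tending to $1$, $n_k=0$ for some $k=O(\log L)$ and every $j$. In that case the relators are not proper powers, they are pairwise non-conjugate up to inversion, and $\lambda=O(\log L/L)$.

A maximal common segment of length $x$ contributes $\max(x-k+1,0)$ to $n_k$. It follows that $Q_j=n_1+2\sum_{k\ge2}n_k$. For fixed $k$, the law of large numbers for Markov chains shows that each reduced word of length $k$ has limiting frequency $1/(2r(2r-1)^{k-1})$. Thus $n_k/L^2\to\frac sr(2r-1)^{1-k}$ in probability. Together with \eqref{tail} this gives
\[
\frac{Q_j}{L^2}\longrightarrow\frac sr\Big(1+\frac2{2r-2}\Big)=\frac s{r-1}
\]
in probability, which proves (a).

In case (b) the group is an infinite $C'(1/6)$ group. It is residually finite \cite{Wi,Ag}, hence hyperlinear. Its von Neumann algebra is diffuse, so $\delta_0(\Gamma)\ge1$ by \cite{J2}. If $\mathrm{vol}^+(\eps)$ were at most the right side of \eqref{volume} for all small $\eps$, Lemma \ref{packing} would give $\delta_0(\Gamma)\le r-s\le0$.
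\end{proof}

\begin{rem}
For fixed roots $v_1,\dots,v_s$, the number $p$ is independent of the exponents and $Q_j$ is proportional to $m_j$. So (Q) also holds for any number of relators once all the $m_j$ are large enough. For the standard relator of the orientable surface group of genus $g$ one has $p=1$ and $Q_1=L_1=4g$, and (Q) holds for $g\ge7$.
\end{rem}

\end{document}
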